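# How Many Probabilistic Rules Can Be Realized? A Sharp Law for Rule Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When probabilistic rules conflict, one can follow some of them exactly and give up the rest. We determine how many can always be followed, and what an efficient algorithm can achieve. Consider rules that each prescribe the distribution of an $m$-valued feature of a few variables, with every variable in at most $D$ rules. Under a non-degeneracy condition on the features, and for arbitrary target probabilities bounded away from zero, a fraction of order $D^{-(m-1)/(m+1)}$ of the rules can be realized exactly. We select these rules and sample their realization in polynomial time, although the input space is exponentially large. The fraction is optimal on every regular arrangement of the rules. For every such feature of three or more variables, exceeding it by more than a constant factor is NP-hard under randomized reductions, even when all the rules are consistent. For yes/no rules, including probabilistic clauses, the fraction is $D^{-1/3}$. In the classical marginal problem on $N$ bits, order $N^{5/3}$ of the pairwise marginals can always be kept, whereas a spanning tree keeps $N-1$.

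## 1 Introduction

A *probabilistic rule* prescribes the distribution of a high-level feature, and a *realization* is a distribution of raw inputs that obeys it. Yu, Li, and Varshney [1] studied systems of such rules, with music as the guiding example. They observed that a least-squares realization of conflicting rules usually satisfies none exactly, whereas a composer obeys some and discards others. Their bi-convex program imitates the composer. With its penalty on the distribution switched off, a global optimum that selects a consistent set of rules selects a largest one. Their solver, however, has no global guarantee, and its dimension can be exponential in the number of voices even after reduction.

The same task appears as the marginal problem [2] and as probabilistic satisfiability [3]. Deciding consistency is NP-complete [4, 5], and restoring it by deleting rules has been approached through integer programming [6]. Recent work estimates the chance that an entire random system is consistent [7]. The only general guarantees we know for keeping *part* of a system use rules that are disjoint or acyclic [2]. They keep a fraction of order $1/D$ when each variable occurs in $D$ rules.

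Two questions remain. The first concerns *existence*: how many rules can always be followed? The second concerns *computation*: how close to the largest consistent set can we get, and can we realize our choice without enumerating the input space?

We answer both, up to constant factors, for local rules on a product space. A single exponent governs the guarantee of an efficient algorithm (Thm. 1), the largest consistent subset of a random system (Thm. 2), and the hardness of approximation (Thm. 3). The closest precedent concerns deterministic parity constraints on three variables. There the achievable advantage over a random assignment has order $1/\sqrt D$, by the algorithm of Barak et al. [8] and the hardness results of Håstad [9] and Trevisan [10]; see [11] for larger fields. Those results count constraints satisfied by one assignment. We must match prescribed probabilities exactly with one distribution, and the exponent is different.

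Several of our tools are borrowed. The sampler iterates the imaginary Riesz product of Salem and Zygmund [12], in the manner of multilinear harmonic analysis [13]. The selection uses the rounding of Kleinberg and Tardos [14]. The upper bound uses Maurey's sampling argument [15], and its balance between precision and covering number resembles that in [16]. The reduction combines Håstad's test with Trevisan's sparsification. To these we add a noise schedule and a repair step that make the resulting system exactly consistent.

## 2 The Formalism: Local Rule, Degree, and Dimension

**Probabilistic Rule System** Following [1], a rule on a space $\mathcal X$ of $n\ge2$ points is a pair $(A^{(r)},b^{(r)})$. The 0/1 matrix $A^{(r)}$ encodes a partition into $m_r$ cells, and the *target* $b^{(r)}$ lies in the simplex $\Delta^{m_r}$. A distribution $p\in\Delta^n$ *realizes* the rule if $A^{(r)}p=b^{(r)}$. A set of rules is *consistent* if one $p$ realizes all of them.

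For a system of $K$ rules, $\mathrm{opt}$ denotes the size of a largest consistent subset. We also use a version that tolerates a small Brier score:
$$\mathrm{opt}_k=\max_{p\in\Delta^n}\#\{r:\|A^{(r)}p-b^{(r)}\|_2^2\le 1/k\}\ \ge\ \mathrm{opt}.$$

**Local Rule** Let $\mathcal X=\Omega^N$ with $|\Omega|=q\ge2$, and call the coordinates *voices*. A *local rule* has a *scope* $e$, which is a tuple of $t$ distinct voices, and a surjective *feature* $\varphi:\Omega^t\to[m]$ with $m\ge2$. It prescribes the law of $\varphi(x_e)$. No two rules may have both the same scope and the same feature.

The *degree* of a voice is the number of rules that involve it, and $D$ bounds all degrees. The system has *floor* $\eta$ if every entry of every target is at least $\eta$.

**Dimension of a Rule** For $h:\Omega^t\to\mathbb R$, let $\varphi_*h\in\mathbb R^m$ list the sums of $h$ over the cells of $\varphi$. Let $T$ be the space of functions $h$ that sum to zero along each coordinate. The *dimension* of the rule is $d=\dim\varphi_*T$. A system is *admissible* if each rule is of one of two kinds.

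1. *Irreducible rule:* $d=m-1$. Equivalently, no non-constant function of $\varphi$ is a sum of functions that each omit a voice. No agreement between targets is required.
2. *Pair table:* $\varphi$ is the identity on $\Omega^2$, so $d=(q-1)^2$. Pair tables that share a voice must give it the same marginal.

Clauses, conjunctions, and parities of bits are irreducible, since their top Fourier coefficients are nonzero. So is every yes/no feature of two voices that depends on both. So are sums and differences on $\Omega=\mathbb Z_m$, such as the interval between two pitch classes: if the entries of $\xi$ sum to zero, then $h=m^{1-t}\,\xi\circ\varphi$ lies in $T$ and $\varphi_*h=\xi$.

## 3 A Sharp Law for Rule Realization and Selection

We state the results here and prove them in the supplementary material. Running times refer to rational targets. The existence statements hold for real targets as well.

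**Theorem 1.** *Fix $q$, a bound on the scope length, and $\eta>0$. There are $c>0$ and a randomized algorithm that, given an admissible system with floor $\eta$ and degree at most $D$, outputs a set $S$ of rules and a sampler for a distribution $p$ on $\Omega^N$. Both run in expected polynomial time, and:*

*(1) $p$ always realizes every rule in $S$ exactly.*

*(2) Each rule of dimension $d$ belongs to $S$ with probability at least $cD^{-d/(d+2)}$.*

*(3) The entropy of $p$ is at least $cN$.*

Part (2) holds rule by rule, so it applies under any nonnegative importance weights. Part (3) supplies the diversity sought in [1]. The next theorem needs no locality.

**Theorem 2.** *Take any $K$ partitions of any $n$-point space. Draw the targets independently, each having $d\ge1$ entries whose joint density is at most $\Phi$. Then, for some $C=C(d,\Phi)$,*
$$\mathbb E\,\mathrm{opt}\le C\,K^{2/(d+2)}(\ln n)^{d/(d+2)}.$$

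**Corollary 1.** *Fix an irreducible feature or the pair table, with $m$ cells and dimension $d$, and fix $0<\eta<1/m$. Take any $K$ distinct scopes such that every voice has degree $D$. The minimum of $\mathrm{opt}$ over admissible targets with floor $\eta$ is $\Theta(KD^{-d/(d+2)})$.*

For all pair tables of $N$ voices, this minimum is $\Theta(N^{1+2/((q-1)^2+2)})$. For bits it is $\Theta(N^{5/3})$.

One might hope to do better when the given rules are largely consistent. The next theorem rules this out even when they are fully consistent.

**Theorem 3.** *Fix any irreducible feature of $t\ge3$ voices, with dimension $d$. There is a constant $C$ with the following property. For each fixed $D\ge100$, a randomized polynomial-time reduction maps Boolean formulas to systems with this feature, degree at most $D$, and floor $q^{-t}/2$, such that:*

*(1) A satisfiable formula always gives a consistent system.*

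*(2) An unsatisfiable formula gives, with probability at least $4/5$, a system with $\mathrm{opt}_k\le CKD^{-d/(d+2)}$, where $k=\lceil D^{2/(d+2)}\rceil$.*

**Corollary 2.** *In the setting of Thm. 3, suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The best approximation factor for rule selection in randomized polynomial time is $\Theta(D^{d/(d+2)})$. Moreover, no polynomial-time algorithm turns every consistent system, with probability at least $1/2$, into a polynomial-time sampler that realizes more than $2CKD^{-d/(d+2)}$ rules.*

**Interpretation** Group the targets into boxes of side $\delta$. A typical box holds a fraction $\delta^d$ of the rules, hence about $\delta^dD$ rules per voice. Voices playing in unison can realize one common target for the box. The remaining errors, each of order $\delta$, can be corrected exactly when their squares have a small sum at each voice. This requires $\delta^{d+2}D\lesssim1$, which gives $\delta^d\approx D^{-d/(d+2)}$.

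## 4 Solvers for Realization and Selection

Lowering the floor if necessary, assume that $\eta\le1/q$ is rational.

### 4.1 The Sign Solver: for Rule Realization

Fix a feature $\varphi$ of $t$ voices. Split the voices into classes $V_1,\dots,V_t$, and let $E\subset V_1\times\dots\times V_t$ be a set of scopes. Call $a\in\mathbb R^E$ *attainable* if some random $\sigma\in\{\pm1\}^N$ satisfies, for all $e\in E$,
$$\mathbb E\prod_{v\in e}\sigma_v=a_e,\qquad \mathbb E\prod_{v\in e'}\sigma_v=0\quad(\emptyset\ne e'\subsetneq e).\tag{1}$$

The second condition can always be enforced without changing the first. To do so, multiply the signs in $V_i$ by $s_i$, where $(s_1,\dots,s_t)$ is independent of $\sigma$ and uniform subject to $\prod_i s_i=1$. Hence the attainable arrays form the convex hull of the arrays $(\prod_{v\in e}\sigma_v)_{e\in E}$. This hull contains $0$.

Set $\rho=4^{-t}/t$.

**Lemma 1.** *Designate one voice of each $e\in E$ as its pivot. If*
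$$\sum_{e\text{ with pivot }v}a_e^2\le\rho^2\quad\text{for every voice }v,$$
*then $a$ is attainable. For rational $a$, the signs can be sampled in expected polynomial time.*

We next pass from signs to values in $\Omega$. The space $T$ is spanned by tensor products of sum-zero vectors. We can therefore fix
$$h_l=f_{l,1}\otimes\dots\otimes f_{l,t},\qquad l=1,\dots,d,$$
such that the vectors $\varphi_*h_l$ form a basis of $\varphi_*T$. We take each $f_{l,i}$ rational, with sum zero and $\|f_{l,i}\|_\infty\le\eta/4$.

**Lemma 2.** *Give each voice a distribution $\nu_v$ with entries at least $\eta/2$, and put $\nu_e=\bigotimes_{v\in e}\nu_v$. Let $a^{(1)},\dots,a^{(d)}$ be attainable. Draw $l\in[d]$ uniformly, then signs $\sigma$ attaining $a^{(l)}$, and then independently $x_v\sim\nu_v+\sigma_vf_{l,i}$ for $v\in V_i$. For every $e\in E$, the law of $\varphi(x_e)$ is*
$$\varphi_*\nu_e+\frac1d\sum_{l=1}^d a_e^{(l)}\,\varphi_*h_l.\tag{2}$$

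### 4.2 The Color Solver: for Rule Selection

The algorithm of Thm. 1 has four steps.

**Step 1: Alignment** Choose $\varphi$ uniformly from the finitely many admissible features. Let $t$ be its scope length and $d$ its dimension. Put each voice independently in a uniform class among $V_1,\dots,V_t$. Keep the rules with feature $\varphi$ and scope in $V_1\times\dots\times V_t$. We index these rules by their scopes and write $b_e$ for their targets.

If $\varphi$ is irreducible, let every $\nu_v$ be uniform.

If $\varphi$ is the pair table, let $\mu_v$ be the prescribed marginal of $v$, or the uniform distribution if none is prescribed. Round it to a member $\bar\mu_v$ of a fixed finite set of rational distributions, with $\|\mu_v-\bar\mu_v\|_\infty\le\eta^2/2$. Put
$$\nu_v=\big(\mu_v-(1-\eta)\bar\mu_v\big)/\eta.$$
Draw a uniform ordered pair from the finite set, and keep only the scopes $(u,v)$ for which $(\bar\mu_u,\bar\mu_v)$ equals that pair.

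In both cases, define for each kept rule
$$c_e=(b_e-\eta\,\varphi_*\nu_e)/(1-\eta).\tag{3}$$

**Step 2: Coloring the Rules** Read $d$ entries of $c_e$: the first $m-1$ for an irreducible rule, or the upper-left $(q-1)\times(q-1)$ block for a table. Let $\ell=\lceil C_0D^{1/(d+2)}\rceil$ for a large constant $C_0$. Cut $[0,1]^d$ into $L=\ell^d$ equal cubes. The *color* of the rule is the cube containing its $d$ entries.

**Step 3: Coloring the Voices** Let $J=\lceil D/L\rceil$. Let $n_v(\gamma)$ be the larger of $J$ and the number of kept rules of color $\gamma$ that involve $v$. The pivot of a rule of color $\gamma$ is a voice of its scope that minimizes $n_v(\gamma)$.

Repeat the following until all voices are colored. Draw $(\gamma,\theta)\in[L]\times[D]$ uniformly, and give color $\gamma$ to each uncolored voice with $n_v(\gamma)\ge\theta$.

Independently, for each $(v,\gamma)$, mark a uniform $J$-subset of the rules with pivot $v$ and color $\gamma$, or all of them if there are fewer than $J$. The selected set $S$ consists of the marked rules whose voices all received the rule's color.

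**Step 4: Unison and Correction** For each color $\gamma$ carried by a rule, let $c^\gamma$ be the vector $c_e$ of one such rule. Draw a tuple $x^\gamma\in\Omega^t$ such that $\varphi(x^\gamma)$ has law $c^\gamma$. For the other colors, fix any tuple. Every voice of class $i$ and color $\gamma$ plays $x_i^\gamma$. This defines a distribution $p^0$.

For each $e\in S$ of color $\gamma$, solve
$$\frac1d\sum_l a_e^{(l)}\varphi_*h_l=\frac{1-\eta}{\eta}\,(c_e-c^\gamma).\tag{4}$$
Let $p^1$ be the distribution given by Lemmas 1 and 2 with $E=S$. Output
$$p=(1-\eta)p^0+\eta p^1.$$

## 5 Hard Rule Sets

### 5.1 Random Rule Set

Both impossibility results rest on one estimate. A *$k$-sample distribution* is the empirical distribution of $k$ points of $\mathcal X$, with repetition allowed.

**Lemma 3.** *Draw $K$ rules on $\mathcal X$ independently; partitions and targets may both be random. Suppose every fixed $k$-sample distribution $\hat p$ satisfies*
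$$\frac1K\sum_r\mathbb E\exp\big(-k\|A^{(r)}\hat p-b^{(r)}\|_2^2\big)\le\alpha.\tag{5}$$
*Then $\mathbb E\,\mathrm{opt}_k\le13\alpha K+8k\ln n$.*

### 5.2 Rule Set from Label Cover

For Thm. 3 we need a system that satisfies (5) when the formula is unsatisfiable and is exactly consistent otherwise. We use the following published result.

**Label Cover [17–19].** *For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite multigraph on $(U,U')$, with a map $\pi:\Sigma'\to\Sigma$ on each edge. Labels $s_u\in\Sigma$ and $s_{u'}\in\Sigma'$ satisfy the edge $(u,u')$ if $\pi(s_{u'})=s_u$. One must distinguish instances where some labeling satisfies every edge from instances where none satisfies more than a fraction $\zeta$.*

**Targets** Take $\eta=q^{-t}/2$ and $h_l$ as in Sec. 4.1, and let $\nu$ be uniform on $\Omega^t$. Set
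$$D_0=\lfloor D/100\rfloor,\qquad k=\lceil D^{2/(d+2)}\rceil,\qquad B=\lceil\log_2k\rceil,\qquad \Gamma=\mathbb F_2^{[d]\times[B]}.$$
An element $y\in\Gamma$ supplies the binary digits of a target:
$$b(y)=\varphi_*\nu+\frac1d\sum_l a_l(y)\,\varphi_*h_l,\qquad a_l(y)=\frac\rho4\sum_{j=1}^B2^{-j}(-1)^{y_{l,j}}.\tag{6}$$
These targets have floor $\eta$, since $|a_l(y)|\le1$ and $\|h_l\|_\infty\le q^{-t}/2$.

**Voices** There are $t$ classes of $M$ voices each. Voices of the first three classes carry *names*:

- Class 1: $(u,g_1)$, with $u\in U$ and $g_1\in\Gamma^{\Sigma}$.
- Class 2: $(u',g_2,\tau)$, with $u'\in U'$, $g_2\in\Gamma^{\Sigma'}$, and $\tau:\Sigma'\to[D_0]$.
- Class 3: $(u',g_3)$, with $u'\in U'$ and $g_3\in\Gamma^{\Sigma'}$.

Let $M$ be $D$ times the product of the three numbers of names. Within each class, every name is carried by equally many voices, hence by at least $D$. Each class-2 voice also has its own *companion* in each of the classes $4,\dots,t$.

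**Rules** For each class-2 voice, named $(u',g_2,\tau)$, and each $i\in[D_0]$, generate one rule independently as follows. Draw a uniform edge $(u,u')$ at $u'$, with map $\pi$. Draw $g_1\in\Gamma^\Sigma$ and $y\in\Gamma$ uniformly. Draw $z\in\Gamma^{\Sigma'}$ uniformly subject to $z(s)=0$ whenever $\tau(s)\ne i$. Put
$$g_3(s)=y+g_1(\pi(s))+g_2(s)+z(s).\tag{7}$$
The scope consists of a uniform voice named $(u,g_1)$, the class-2 voice, a uniform voice named $(u',g_3)$, and the companions. The target is $b(y)$.

This gives $K_0=MD_0$ rules. Delete every rule that shares its scope with another or involves a voice of degree above $D$. The remaining $K$ rules are the output.

The map $\tau$ schedules the noise $z$, so that each label is disturbed in at most one rule per class-2 voice. Lemma 1 can repair errors that are this sparse.

## 6 Discussion

**Necessity of the Floor** On the edges of a simple graph of bits, let rule $r$ prescribe $\Pr(x_u\ne x_v)=3^{-r}$. On any cycle, the largest of these probabilities exceeds the sum of the others, which violates the union bound. Only forests are consistent, so $\mathrm{opt}\le N-1$.

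**A Dichotomy for Two Voices** Suppose a two-voice feature is not irreducible. Then $g(\varphi(x,x'))=f(x)+f'(x')$ for some non-constant $g$. A realized rule satisfies
$$\langle g,b_{(u,v)}\rangle=\mathbb Ef(x_u)+\mathbb Ef'(x_v).$$
The right sides depend linearly on $2N$ numbers, so independent targets with densities on the simplex almost surely give $\mathrm{opt}\le2N$. Rules on disjoint scopes are always consistent. On regular graphs, the worst-case optimum for any one two-voice feature, with floor $\eta<1/m$ and otherwise unrestricted targets, is therefore $\Theta(ND^{2/(m+1)})$ if the feature is irreducible and $\Theta(N)$ otherwise.

**Limits of the Results** The constants depend on the alphabet, the scope length, and the floor, and we have not optimized them. The results concern many voices and large degree, so they make no practical claim about the four-voice experiments in [1]. Thm. 3 needs three voices per rule, and we do not know whether consistent two-voice systems are equally hard. Sharp exponents for full tables of three or more voices also remain open.

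# Supplementary Material

## 1 Proofs for the Solvers

*Proof of Lemma 1.* We first show that every array $a$ on $V_1\times\dots\times V_j$ has an associated real function $G_a$ of the signs in these classes such that
$$|G_a|\le4^j\|a\|_2,\qquad \mathbb E[G_a\,\sigma_{v_1}\cdots\sigma_{v_j}]=a_{v_1\dots v_j},\tag{8}$$
where the expectation is over uniform signs. Put $G_a=a$ when $j=0$, and $G_a=0$ when $a=0$.

Otherwise, let $a^u$ for $u\in V_j$ be the slices of $a$. Choose an integer power of two $R$ with $4^{j-1}\|a\|_2\le R\le2\cdot4^{j-1}\|a\|_2$, and define
$$G_a=R\,\operatorname{Im}\prod_{u\in V_j}\big(1+\mathrm i\,\sigma_uG_{a^u}/R\big).$$

By induction, $\sum_uG_{a^u}^2\le16^{j-1}\|a\|_2^2\le R^2$ pointwise. Therefore
$$|G_a|\le R\prod_u(1+G_{a^u}^2/R^2)^{1/2}\le R\sqrt{\mathrm e}\le4^j\|a\|_2.$$
The average of $\sigma_uG_a$ over the signs in $V_j$ equals $G_{a^u}$. Induction now gives (8).

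Next, write the given array, extended by zero outside $E$, as the average of $t$ arrays. The $i$th equals $ta$ on scopes whose pivot is in $V_i$ and is zero elsewhere. By convexity it suffices to attain each of them. Take $i=t$ without loss of generality, and call that array $\tilde a$.

Each slice $\tilde a^v$, $v\in V_t$, has norm at most $t\rho=4^{-t}$, so $|G_{\tilde a^v}|\le1$. Draw the signs outside $V_t$ uniformly. Then draw each $\sigma_v$, $v\in V_t$, with conditional mean $G_{\tilde a^v}$. By (8), the first condition of (1) holds for $\tilde a$. The class flips of Sec. 4.1 give the second.

The recursion has bounded depth and uses rational arithmetic on numbers of polynomial length. Sampling therefore takes expected polynomial time. □

*Proof of Lemma 2.* Each $\nu_v+\sigma_vf_{l,i}$ is a distribution with entries at least $\eta/4$. Given $l$, the law of $x_e$ for $e=(v_1,\dots,v_t)$ is
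$$\mathbb E\bigotimes_i(\nu_{v_i}+\sigma_{v_i}f_{l,i}).$$
On expanding the product, (1) leaves only $\nu_e+a_e^{(l)}h_l$. Average over $l$ and apply $\varphi_*$. □

*Proof of Theorem 1.* We may take $D$ to be the actual maximum degree.

**The construction is well defined.** In the pair-table case,
$$\nu_v=\mu_v+\frac{1-\eta}{\eta}(\mu_v-\bar\mu_v)$$
sums to one and has entries at least $\eta-\eta/2$. Uniform $\nu_v$ also have entries at least $\eta/2$. In both cases the floor makes $c_e$ in (3) a probability vector. Since $\varphi$ is onto, the tuples $x^\gamma$ of Step 4 can be drawn.

All differences $c_e-c_{e'}$ lie in $\varphi_*T$. For irreducible rules, this space contains every sum-zero vector. For a kept table on $(u,v)$, the marginals of $c_e$ are $\bar\mu_u$ and $\bar\mu_v$. These are the same for all kept tables, so the differences have zero marginals. Hence (4) has a unique solution.

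An element of $\varphi_*T$ is determined linearly by the $d$ entries read in Step 2. For $c_e-c^\gamma$, these entries have magnitude at most $1/\ell$. Thus $|a_e^{(l)}|\le C_1/\ell$, where $C_1$ depends only on the fixed parameters.

A voice has only one color, so it is the pivot of at most $J$ rules in $S$. For each $l$ and $v$,
$$\sum_{e\in S\text{ with pivot }v}(a_e^{(l)})^2\le\frac{C_1^2J}{\ell^2}\le C_1^2\Big(\frac D{\ell^{d+2}}+\frac1{\ell^2}\Big)\le\frac{2C_1^2}{C_0^2}\le\rho^2,$$
once $C_0$ is large enough. Lemmas 1 and 2 therefore apply.

**Part (1).** Let $e\in S$ have color $\gamma$. Under $p^0$ we have $x_e=x^\gamma$, so $\varphi(x_e)$ has law $c^\gamma$. By (2)–(4), its law under $p$ is
$$(1-\eta)c^\gamma+\eta\,\varphi_*\nu_e+(1-\eta)(c_e-c^\gamma)=b_e.$$

**Part (2).** A given rule survives Step 1 with probability at least a positive constant. Condition on any outcome of Step 1 in which it survives. Let $e$ be its scope, $\gamma$ its color, and $v$ its pivot.

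Every voice $u$ satisfies $n_u(\gamma')\le D$ for all $\gamma'$, and
$$\sum_{\gamma'}n_u(\gamma')\le D+LJ\le2LJ.$$
Consider the first draw that colors some voice of $e$. It is uniform over a set of
$$\sum_{\gamma'}\max_{u\in e}n_u(\gamma')\le2tLJ$$
pairs. By the choice of pivot, $n_v(\gamma)$ of these pairs give color $\gamma$ to all of $e$.

The rule is independently marked with probability at least $J/n_v(\gamma)$. It is therefore selected with conditional probability at least
$$\frac{n_v(\gamma)}{2tLJ}\cdot\frac J{n_v(\gamma)}=\frac1{2tL}.$$
Since $L=O(D^{d/(d+2)})$, part (2) follows.

**Part (3) and running time.** Given $l$ and $\sigma$, the voices under $p^1$ are independent, and each value has probability at least $\eta/4$. Thus $H(p^1)\ge c'N$ for a constant $c'>0$. Concavity of entropy gives $H(p)\ge\eta c'N$.

Each draw in Step 3 colors a given uncolored voice with probability at least $J/D\ge1/L$. The expected number of draws is therefore at most $NL$. All other operations take expected polynomial time. □

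## 2 Proofs for Random Rule Sets

*Proof of Lemma 3.* Define
$$Z(\hat p)=\sum_r\exp\big(-k\|A^{(r)}\hat p-b^{(r)}\|_2^2\big).$$
Fix the rules, let $p$ attain $\mathrm{opt}_k$, and form $\hat p$ from $k$ independent samples of $p$. The columns of $A^{(r)}$ are unit vectors, so $\mathbb E\|A^{(r)}(\hat p-p)\|_2^2\le1/k$.

Every rule counted in $\mathrm{opt}_k$ thus has expected Brier score at most $2/k$ under $\hat p$. By Jensen's inequality, it contributes at least $\mathrm e^{-2}$ to the expectation of $Z(\hat p)$. Consequently,
$$\mathrm{opt}_k\le\mathrm e^2\max_{\hat p}Z(\hat p).$$

Now fix $\hat p$ and let the rules be random. Then $Z(\hat p)$ is a sum of independent terms in $[0,1]$. The inequality $\mathrm e^z\le1+(\mathrm e-1)z$ on $[0,1]$, together with (5), gives
$$\mathbb E\,\mathrm e^{Z(\hat p)}\le\exp((\mathrm e-1)\alpha K).$$
There are at most $n^k$ choices of $\hat p$, so
$$\mathbb E\max_{\hat p}Z(\hat p)\le\ln\sum_{\hat p}\mathbb E\,\mathrm e^{Z(\hat p)}\le k\ln n+(\mathrm e-1)\alpha K.$$
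Multiplying by $\mathrm e^2$ completes the proof. □

*Proof of Theorem 2.* If $K\le\ln n$, the bound follows from $\mathrm{opt}\le K$. Otherwise, integrating the Gaussian over the $d$ specified entries gives (5) with $\alpha=\Phi(\pi/k)^{d/2}$. Apply Lemma 3 with $k=\lceil(K/\ln n)^{2/(d+2)}\rceil$. □

*Proof of Corollary 1.* The lower bound follows from Thm. 1. For the upper bound, draw each target independently and uniformly from a fixed small neighborhood of $\mathbf 1/m$ in the affine space $\mathbf 1/m+\varphi_*T$. These targets have floor $\eta$. Pair tables drawn this way have uniform marginals, so the system is admissible. Apply Thm. 2 with $K=ND/t$ and $\ln n=N\ln q$. □

## 3 Proofs for the Reduction

*Proof of Theorem 3.* The parameter $\zeta$, chosen below, depends only on $\varphi$ and $D$. The construction therefore has polynomial size. The constants $C_2,C_3$ below depend only on $\varphi$.

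**Few rules are deleted.** Choose one of the $K_0$ generated rules uniformly. Its class-1 voice is uniform by biregularity. Its class-3 voice is uniform because $u'$ and $g_2$ are uniform in (7). Every voice in these two classes thus has expected degree $D_0$. All other voices have degree exactly $D_0$.

Condition on the scope of one rule. By independence and Markov's inequality, its class-1 or class-3 voice has degree above $D$ with probability at most $2D_0/D$. Only the other $D_0-1$ rules at its class-2 voice can repeat its scope, and each does so with probability at most $1/D$.

The rule is therefore deleted with probability at most $3D_0/D\le0.03$. By Markov's inequality,
$$\Pr(K\ge K_0/2)\ge0.94.\tag{9}$$

**Part (1).** Take a labeling that satisfies every edge. Assign $X_v\in\Gamma$ to each voice: use $g_1(s_u)$, $g_2(s_{u'})$, and $g_3(s_{u'})$ in the first three classes, and $0$ for companions. By (7), a rule with scope $e$ and digits $y_e$ satisfies
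$$X_e:=\sum_{v\in e}X_v=y_e+z(s_{u'}).$$
Hence $X_e=y_e$ unless $i=\tau(s_{u'})$. Take the class-2 voices as pivots. Each pivot then has at most one rule with $X_e\ne y_e$.

Let $E$ be the set of surviving scopes, which are distinct. For each $l$, write
$$a_l(y_e)=\tfrac12\big[2a_l(X_e)\big]+\tfrac12\big[2a_l(y_e)-2a_l(X_e)\big].$$

Each array $\big((-1)^{(X_e)_{l,j}}\big)_{e\in E}$ is attainable, using the signs $\sigma_v=(-1)^{(X_v)_{l,j}}$. The first bracket is a convex combination of these arrays and $0$, so it is attainable.

The second bracket has at most one nonzero entry per pivot, of magnitude at most $\rho$. It is attainable by Lemma 1.

By convexity, $(a_l(y_e))_{e\in E}$ is attainable for every $l$. Lemma 2 with uniform $\nu_v$ realizes all the targets (6) simultaneously.

**Part (2): the targets are spread out.** For uniform $y$, the numbers $a_l(y)$ are independent. Each is uniform on an arithmetic progression with $2^B$ terms and step $\rho2^{-B-1}$.

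The vectors $\varphi_*h_l$ are linearly independent. By orthogonal projection, every $c\in\mathbb R^m$ therefore has some $a^*\in\mathbb R^d$ with
$$\|b(y)-c\|_2^2\ge\lambda\sum_l(a_l(y)-a_l^*)^2\quad\text{for all }y,$$
where $\lambda>0$ depends only on $\varphi$. The sum of a Gaussian over a progression is at most its maximum plus its integral divided by the step. Since $2^B\ge k$,
$$\mathbb E_y\exp(-k\|b(y)-c\|_2^2)\le\Big(2^{-B}+\frac{4}{\rho\sqrt{\lambda k}}\Big)^d\le C_2k^{-d/2}.\tag{10}$$

**Part (2): scopes do not predict targets.** Suppose no labeling satisfies more than a fraction $\zeta$ of the edges. A *box* is a product of three sets of voices, one from each of the first three classes. We claim that a uniformly chosen generated rule satisfies, for every fixed box and every $y_0\in\Gamma$,
$$\Pr(\text{scope in box},\ y=y_0)\le\frac{\Pr(\text{scope in box})}{|\Gamma|}+\sqrt{D_0\zeta}.\tag{11}$$

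The proof follows Håstad's Fourier argument. Let $F_{1,u}(g_1)$, $F_{2,u',\tau}(g_2)$, and $F_{3,u'}(g_3)$ be the fractions of voices with the given name that lie in the respective sets. By Fourier inversion on $\Gamma$, it suffices to prove $|Q_\psi|\le\sqrt{D_0\zeta}$ for each nonzero $\psi\in\Gamma$, where
$$Q_\psi=\mathbb E\big[F_{1,u}(g_1)F_{2,u',\tau}(g_2)F_{3,u'}(g_3)(-1)^{\langle\psi,y\rangle}\big].$$

Index the characters of $\Gamma^{\Sigma'}$ by $\beta\in\Gamma^{\Sigma'}$. Let $|\beta|$ be the size of the support of $\beta$, and define $\pi\beta\in\Gamma^\Sigma$ by $(\pi\beta)_s=\sum_{s':\pi(s')=s}\beta_{s'}$. Expand $F_{3,u'}$, substitute (7), and average over $y,g_1,g_2,z$. This gives
$$Q_\psi=\mathbb E_{(u,u'),\tau,i}\sum_{\beta:\,\sum_s\beta_s=\psi}\hat F_{1,u}(\pi\beta)\,\hat F_{2,u',\tau}(\beta)\,\hat F_{3,u'}(\beta)\,\mathbb 1\{\beta=0\text{ on }\tau^{-1}(i)\}.$$

Over uniform $\tau$, the indicator has mean $(1-1/D_0)^{|\beta|}\le D_0/|\beta|$. Neither $F_1$ nor $F_3$ depends on $\tau$. Cauchy–Schwarz and Parseval's bound $\sum_\beta\hat F_{2,u',\tau}(\beta)^2\le1$ yield
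$$Q_\psi^2\le D_0\,\mathbb E_{(u,u')}\sum_{\beta:\,\sum_s\beta_s=\psi}\frac{\hat F_{1,u}(\pi\beta)^2\,\hat F_{3,u'}(\beta)^2}{|\beta|}.\tag{12}$$

Now label the vertices independently. Vertex $u$ picks $\beta'\in\Gamma^\Sigma$ with probability $\hat F_{1,u}(\beta')^2$. Vertex $u'$ picks $\beta$ with probability $\hat F_{3,u'}(\beta)^2$. Each then takes a uniform label from the support of its choice. With the leftover probability, or if the support is empty, it takes any label.

If $\beta'=\pi\beta$ and $\sum_s\beta_s=\psi\ne0$, then $\beta'\ne0$, and every label in its support has a preimage in the support of $\beta$. The edge is then satisfied with probability at least $1/|\beta|$. The expectation in (12) is therefore at most $\zeta$, which proves (11).

**Part (2): conclusion.** Fix a $k$-sample distribution $\hat p$. Sort the voices of classes 1 and 3 by their values in the $k$ samples. Sort the class-2 voices by their own values together with those of their companions. This produces at most $q^{tk}$ boxes, and $A^{(r)}\hat p$ is constant over the scopes in each box.

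Summing (11) over boxes and over $y_0$, and using (10), gives (5) for the $K_0$ generated rules with
$$\alpha=C_2k^{-d/2}+q^{tk}|\Gamma|\sqrt{D_0\zeta}.$$
Choose $\zeta$ so that the second term is at most $k^{-d/2}$. This is possible because $k$, $\Gamma$, and $D_0$ do not depend on $\zeta$.

We have $\ln n=tM\ln q$ and $M=K_0/D_0\le200K_0/D$. Deleting rules cannot increase $\mathrm{opt}_k$, so Lemma 3 gives
$$\mathbb E\,\mathrm{opt}_k\le13(C_2+1)K_0k^{-d/2}+1600\,t\ln q\cdot\frac{kK_0}{D}\le C_3K_0D^{-d/(d+2)}.$$
By Markov's inequality and (9), with probability at least $0.84$ we have $\mathrm{opt}_k\le20C_3KD^{-d/(d+2)}$. □

*Proof of Corollary 2.* Thm. 1 gives the factor $O(D^{d/(d+2)})$ in expectation, and hence with high probability after polynomially many repetitions. A factor below $D^{d/(d+2)}/C$ would distinguish the two cases of Thm. 3.

For the second assertion, run the supposed algorithm and its sampler on the output of the reduction, with a polynomial time limit. Form the empirical distribution of $4k$ samples, and count the rules whose Brier score is at most $1/k$.

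An exactly realized rule has expected score at most $1/(4k)$, so it is missed with probability at most $1/4$. With probability at least $1/2$, at least half of the realized rules are therefore counted. In the satisfiable case, the count exceeds $CKD^{-d/(d+2)}$ with constant probability, which we amplify by repetition on the same system. In the unsatisfiable case, this is impossible whenever the conclusion of Thm. 3(2) holds. Satisfiability would thus lie in BPP. □
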